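\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\qedp}{\hfill$\blacksquare$\medskip}

\title{Classification for Dynamical Systems:\\ Exact Margin and Sample Complexity of Support Vector Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Support Vector Machine that Battistelli and Tesi proposed for telling apart the trajectories of two linear systems. They bounded its margin from below by $\beta/\sqrt{2(n_1+n_2)}$, where $n_1,n_2$ are the system orders and $\beta$ is the squared sine of the smallest principal angle between the trajectory spaces. We compute the exact worst-case margin of every pair of systems. It is at least $\sqrt{\beta/(n_1+n_2)}$. We then determine how many random examples the machine needs to classify \emph{all} trajectories correctly. For isotropic data and orders at most $n$, the worst-case number is $\Theta(n)$ if $\beta>(3-\sqrt5)/2$ and $e^{\Theta(n)}$ if $\beta<(3-\sqrt5)/2$. For fixed $n$ and $\beta\to0$ it is $\Theta(\beta^{-(n-1)/4})$.
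\end{abstract}

\section{Introduction}

Suppose that finitely many labelled trajectories have been recorded from two unknown linear systems, and that a \emph{Support Vector Machine} (SVM) is trained on them. We would like to know how large its margin is, and whether it assigns every other trajectory to the right system. The second question matters in fault detection and supervisory control, where the trajectories met in operation need not be distributed like the examples.

In \emph{systems and control}, this problem was formulated by Battistelli and Tesi \cite{BT}.\footnote{A journal version appeared as \cite{BT21}. Only its abstract was available to us, and our comparisons refer to \cite{BT}.} They showed that the quadratic kernel separates the two systems whenever any classifier can. Their main result \cite[Theorem 5]{BT} is that, on normalized data, the SVM margin satisfies
\begin{equation}\label{eq:old}
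\rho_D\ \ge\ \frac{\beta}{\sqrt{2(n_1+n_2)}} .
\end{equation}
They left open the correctness of the SVM on all trajectories \cite[Section V-B]{BT}. Later work uses the same features in a minimum distance classifier \cite{MB}. We know of no earlier improvement of (\ref{eq:old}).

In \emph{machine learning}, the problem is that of classifying a union of subspaces. Principal angles govern the error of the nearest subspace rule \cite{HQC}. They also enter the number of random quadratic features that suffice to make two subspaces separable \cite{XYWQ}. These results do not describe the separator that an SVM selects from finite data. Margin-based risk bounds, from \cite{BST} to the recent sharp ones in \cite{HK}, do apply to the SVM. However, they take the margin as an input, and they never certify zero error.

In this paper, we replace (\ref{eq:old}) by a bound that is attained for every pair of systems (Theorem \ref{thm:margin}). For Gaussian initial states, we show that the SVM coincides with an explicit correct classifier after finitely many examples, and we find their number up to a factor polynomial in the orders (Theorem \ref{thm:exact}). For isotropic data of subexponential size, we show that the margin is governed by the average of the squared cosines of the angles, rather than by the smallest angle (Theorem \ref{thm:typical}). This leads to a threshold for correctness (Theorem \ref{thm:pair}) and to matching upper and lower bounds on the sample complexity (Theorem \ref{thm:complexity}).

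Sections II and III fix the setting and collect the tools. Sections IV and V deal with the margin and with correctness, respectively. Section VI discusses scope and open questions, Section VII works out an example, and Section VIII concludes.

\section{Framework}

As in \cite{BT}, the systems are
\[
\Sigma_i:\qquad x_i(t+1)=A_ix_i(t),\quad y_i(t)=C_ix_i(t),\qquad i=1,2,
\]
with $x_i\in\mathbb R^{n_i}$ and $y_i\in\mathbb R^m$. We number them so that $n_1\ge n_2\ge1$, and we write $i':=3-i$. A trajectory of length $N$ is a vector $Y=\mathcal O_ix_i(0)$, where $\mathcal O_i:=\mathrm{col}(C_i,C_iA_i,\dots,C_iA_i^{N-1})$. Let $\mathcal S_i$ be the range of $\mathcal O_i$, let $\mathcal Q_i$ be the orthogonal projection onto $\mathcal S_i$, and let $\mathcal Q:=\mathcal Q_1-\mathcal Q_2$. We keep the standing assumption of \cite{BT} throughout.

\medskip
\emph{Assumption 1.} $\mathrm{rank}\,[\,\mathcal O_1\ \ \mathcal O_2\,]=n_1+n_2$.

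\begin{definition}[Correctness]
A symmetric matrix $W$ is \emph{correct} if $Y^\top WY$ is positive on $\mathcal S_1\setminus\{0\}$ and negative on $\mathcal S_2\setminus\{0\}$.
\end{definition}

The model-based classifier of \cite{BT} is $W=\mathcal Q$.

Let $0<\theta_1\le\dots\le\theta_{n_2}\le\pi/2$ be the principal angles between $\mathcal S_1$ and $\mathcal S_2$, and let $\beta:=\sin^2\theta_1$. There are matrices $U_i$, whose columns are orthonormal bases of $\mathcal S_i$, such that $\Gamma:=U_1^\top U_2$ has entries $\Gamma_{jj}=\cos\theta_j$ and zeros elsewhere \cite{BG}. Put
\[
\Gamma_1:=\Gamma,\qquad \Gamma_2:=\Gamma^\top,\qquad D_i:=\Gamma_i\Gamma_i^\top,\qquad \Lambda_i:=(I-D_i)^{-1}.
\]
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|_F$ for the Frobenius product and norm. The letters $c,C$ denote positive constants that may change from line to line.

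\medskip
\emph{Example 1.} Let $n_1=qn_2$ for an integer $q$, let $N=2n_1$, and let $0<\lambda<1$. Consider the stable single-output systems
\[
\Sigma_1:\ y(t+n_1)=0,\qquad\qquad \Sigma_2:\ y(t+n_2)=\lambda y(t),
\]
with $n_i$ consecutive outputs as state. Then $\mathcal O_1=\mathrm{col}(I,0)$ and $\mathcal O_2=\mathrm{col}(1,\lambda,\dots,\lambda^{2q-1})\otimes I_{n_2}$. Hence $\cos^2\theta_j=1/(1+\lambda^{2q})$ for all $j$, and $\beta$ can be given any value in $(0,1/2)$. \qedp

\section{Support Vector Machines}

The data are nonzero trajectories $Y_k\in\mathcal S_i$, $k\in\mathcal I_i$, where $|\mathcal I_i|=L_i\ge1$ and $L:=L_1+L_2$. The labels are $\ell_k=1$ on $\mathcal I_1$ and $\ell_k=-1$ on $\mathcal I_2$. Write $\overline Y_k:=Y_k/\|Y_k\|=U_i\xi_k$, so that $\xi_k$ is a unit vector of $\mathbb R^{n_i}$. In matrix form, the SVM of \cite[Theorem 5]{BT} is
\begin{equation}\label{eq:svm}
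\min_W\ \tfrac12\|W\|_F^2\qquad\text{subject to}\quad \ell_k\overline Y_k^\top W\overline Y_k\ge1\ \text{ for all }k .
\end{equation}
Its solution $W_D$ is unique and symmetric, and its margin is $\rho_D=1/\|W_D\|_F$.

\subsection{Optimality conditions}

With a symmetric $W$ we associate $M_1:=U_1^\top WU_1$ and $M_2:=-U_2^\top WU_2$. The constraints read $\xi_k^\top M_i\xi_k\ge1$ for $k\in\mathcal I_i$, and $W$ is correct if and only if $M_1,M_2\succ0$. For a matrix of the form $W=W[X_1,X_2]:=U_1X_1U_1^\top-U_2X_2U_2^\top$ we have
\begin{equation}\label{eq:M}
M_i=X_i-\Gamma_iX_{i'}\Gamma_i^\top,\qquad \|W\|_F^2=\langle X_1,M_1\rangle+\langle X_2,M_2\rangle .
\end{equation}
By Assumption 1, $W[X_1,X_2]$ determines $X_1$ and $X_2$.

The Karush--Kuhn--Tucker (KKT) conditions say that a feasible $W$ equals $W_D$ if and only if $W=W[X_1,X_2]$ with
\begin{equation}\label{eq:X}
X_i=\sum_{k\in\mathcal I_i}\mu_k\xi_k\xi_k^\top ,
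\end{equation}
where $\mu_k\ge0$ for all $k$ and $\mu_k=0$ on inactive constraints. In that case (\ref{eq:M}) gives
\begin{equation}\label{eq:trace}
\rho_D^{-2}=\sum_k\mu_k=\tr X_1+\tr X_2 .
\end{equation}
We denote by $\mathcal K_i$ the cone of all matrices (\ref{eq:X}) with nonnegative coefficients.

\subsection{Isotropic data}

We call the data \emph{isotropic} if the $\xi_k$ are independent and uniform on their unit spheres. This holds when the initial states are independent with law $\mathcal N(0,(\mathcal O_i^\top\mathcal O_i)^{-1})$. In Example 1 it holds for standard Gaussian initial states.

We use three standard facts about independent uniform unit vectors $\xi,\xi_1,\xi_2,\dots$ in $\mathbb R^n$. The constants are absolute.
\begin{itemize}
\item[(F1)] If $0\preceq B\preceq I$, $\mathrm{rank}\,B\le r\le n$ and $0<\varepsilon<1$, then
$\Prob(|n\,\xi^\top B\xi-\tr B|>\varepsilon r)\le4e^{-c\varepsilon^2r}$.
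\item[(F2)] If $\|v\|\le1$, then $\E(v^\top\xi)^8\le C/n^4$. If $0\preceq B\preceq I$, then $\E(\xi^\top B\xi-\tr B/n)^4\le C/n^2$.
\item[(F3)] If $L\ge n$, then $\|\frac nL\sum_{k\le L}\xi_k\xi_k^\top-I\|\le C\sqrt{n/L}$ with probability at least $1-2e^{-n}$.
\end{itemize}
For (F1), write $\xi=g/\|g\|$ with $g$ standard Gaussian, and apply Bernstein's inequality \cite[Theorem 2.8.2]{V} to $g^\top Bg$ and to $\|g\|^2$. The first part of (F2) follows from the moments of the sphere, and the second from (F1) with $r=n$. For (F3), see \cite[Theorem 4.6.1]{V}. We set $B_i:=\frac{n_i}{L_i}\sum_{k\in\mathcal I_i}\xi_k\xi_k^\top$.

\section{The Margin of the Data-driven Classifier}

\subsection{Arbitrary data}

The bound (\ref{eq:old}) comes from comparing the SVM with $\mathcal Q$. The sharp comparison is with the pseudoinverse $\mathcal Q^\dagger$.

\begin{theorem}[Exact margin]\label{thm:margin}
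For every training dataset,
\begin{equation}\label{eq:new}
\rho_D\ \ge\ \rho_*:=\Big(n_1-n_2+\sum_{j=1}^{n_2}\frac{2}{\sin^2\theta_j}\Big)^{-1/2}\ \ge\ \sqrt{\frac{\beta}{n_1+n_2}} .
\end{equation}
Moreover:
\begin{itemize}
\item[(i)] $\|W_D-\mathcal Q^\dagger\|_F^2=\rho_*^{-2}-\rho_D^{-2}$, and $W_D$ is correct whenever this number is less than $1$.
\item[(ii)] $\rho_D=\rho_*$ if and only if $\Lambda_1\in\mathcal K_1$ and $\Lambda_2\in\mathcal K_2$. For every pair of systems, some dataset of $n_1+n_2$ trajectories has this property.
\end{itemize}
\end{theorem}

\emph{Proof of Theorem \ref{thm:margin}.}
Let $W_*:=W[\Lambda_1,\Lambda_2]$. Since $\Gamma_i\Lambda_{i'}=\Lambda_i\Gamma_i$, the matrices (\ref{eq:M}) of $W_*$ are $\Lambda_i(I-D_i)=I$. Thus $W_*$ meets every constraint with equality, whatever the data. Also $\|W_*\|_F^2=\tr\Lambda_1+\tr\Lambda_2=\rho_*^{-2}$, which is at most $(n_1+n_2)/\beta$. This proves (\ref{eq:new}).

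We have $W_*U_1=(U_1-U_2\Gamma^\top)\Lambda_1$ and $\mathcal Q(U_1-U_2\Gamma^\top)=U_1(I-D_1)$. Hence $\mathcal QW_*U_1=U_1$, and by symmetry $\mathcal QW_*U_2=U_2$. Both $\mathcal Q$ and $W_*$ are symmetric with range in $\mathcal S_1+\mathcal S_2$, so $W_*=\mathcal Q^\dagger$.

By (\ref{eq:trace}), $\langle W_D,W_*\rangle=\tr X_1+\tr X_2=\|W_D\|_F^2$, which gives the identity in (i). The matrices $M_i$ of $W_D$ satisfy $\|M_i-I\|\le\|W_D-W_*\|_F$, which gives the rest of (i).

By (i), $\rho_D=\rho_*$ means $W_D=W_*$. All constraints are active at $W_*$, so the KKT conditions reduce to $\Lambda_i\in\mathcal K_i$. The $\Lambda_i$ are diagonal, so this holds when the data are the columns of $U_1$ and $U_2$. \qedp

The bound (\ref{eq:new}) exceeds (\ref{eq:old}) by a factor of at least $\sqrt{2/\beta}$. For the value $\beta=0.004$ in \cite[Section VII]{BT}, the term $\rho^{-2}$ in the risk bound of \cite{BST} therefore shrinks by a factor of at least $500$.

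\begin{remark}[Margin of the model-based classifier]
No sharper analysis of $\mathcal Q$ could give (\ref{eq:new}). At the first column of $U_1$, the margin of $\mathcal Q$ is $\beta/\|\mathcal Q\|_F$, and this is at most $\beta$ whenever $n_1\ne n_2$.
\end{remark}

\subsection{Convergence in finitely many examples}

Let the initial states be independent with laws $\mathcal N(0,P_i)$, for arbitrary $P_i\succ0$. Then $U_i^\top Y_k$ has covariance $R_i:=U_i^\top\mathcal O_iP_i\mathcal O_i^\top U_i\succ0$. For an $n\times n$ matrix $T\succ0$, define
\[
V(T):=\sqrt{\frac{(\tr T/n)^n}{\det T}}\ \ge 1,\qquad\text{and put}\qquad V_i:=V(R_i^{-1/2}\Lambda_iR_i^{-1/2}).
\]

\begin{theorem}[Exact convergence]\label{thm:exact}
There is an absolute constant $c>0$ such that
\[
1-2\sum_{i=1}^2\exp\Big(-\frac{cL_i}{n_i^3V_i}\Big)\ \le\ \Prob(W_D=\mathcal Q^\dagger)\ \le\ \min_{i}\frac{L_i}{V_i}.
\]
\end{theorem}

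The proof rests on a lemma about random cones. Its case $T=I$ concerns the scalability of a random frame, which was studied in \cite{CKOPW}. We combine Cram\'er's exponential tilting with the following result of Hayakawa, Lyons and Oberhauser \cite[Theorem 14]{HLO}. Suppose that a random vector in $\mathbb R^d$ falls with probability at least $\alpha>0$ in each closed half-space whose boundary passes through a given point. Then the convex hull of $\lceil3d/\alpha\rceil$ independent copies contains that point with probability at least $1/2$.

\begin{lemma}[Random cones]\label{lem:cone}
Let $g_1,\dots,g_L$ be independent standard Gaussian vectors in $\mathbb R^n$, and let $T\succ0$. The probability that $T$ is a nonnegative combination of the matrices $g_kg_k^\top$ is at least $1-2e^{-cL/(n^3V(T))}$ and at most $L/V(T)$.
\end{lemma}

\emph{Proof of Lemma \ref{lem:cone}.}
Scale $T$ so that $\tr T=n$. Then $1/V(T)=\sqrt{\det T}$. For $S\succ0$ and $g$ standard Gaussian, the change of variables $g\mapsto S^{1/2}g$ gives
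\begin{equation}\label{eq:tilt}
\Prob\big(g^\top(I-S^{-1})g\ge0\big)=\sqrt{\det S}\ \E\big[e^{-F/2}1_{\{F\ge0\}}\big],\qquad F:=g^\top(S-I)g .
\end{equation}
Since $\langle I-T^{-1},T\rangle=0$, the matrix $T$ can lie in the cone only if $g_k^\top(I-T^{-1})g_k\ge0$ for some $k$. Taking $S=T$ in (\ref{eq:tilt}) yields the upper bound.

For the lower bound, we claim that every symmetric $J\neq0$ with $\langle J,T\rangle=0$ satisfies
\begin{equation}\label{eq:depth}
\Prob(g^\top Jg\ge0)\ge\frac{c}{nV(T)} .
\end{equation}
Any nonzero variable $Z=\sum_j\alpha_j(\zeta_j^2-1)$, with $\zeta_j$ independent standard Gaussian, has $\E Z^4=3(\E Z^2)^2+48\sum_j\alpha_j^4\le15(\E Z^2)^2$. H\"older's inequality gives $(\E|Z|)^2\ge\E Z^2/15$. Since $Z$ is centered, the Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:sixty}
\Prob(Z>0)\ge\frac{(\E|Z|/2)^2}{\E Z^2}\ge\frac1{60}.
\end{equation}
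This proves (\ref{eq:depth}) when $\tr J\ge0$.

Suppose that $\tr J<0$. As $\langle J,T\rangle=0$, the matrix $J$ has a positive eigenvalue. The function $t\mapsto\tr(I-tJ)^{-1}$ equals $n$ at $t=0$, has negative derivative there, and diverges as $t\uparrow1/\lambda_{\max}(J)$. Hence there is $t>0$ for which $S:=(I-tJ)^{-1}\succ0$ has trace $n$. Since $\tr(S^{-1}T)=n$, the arithmetic-geometric mean inequality gives $\det S\ge\det T$. By (\ref{eq:tilt}), it remains to show that $\Prob(0\le F\le C)\ge c/n$.

The variable $F$ is centered and nonzero. By (\ref{eq:sixty}) applied to $\pm F$, the set $\mathcal A:=\{F\le0\}$ has Gaussian measure in $[1/60,59/60]$. The Gaussian isoperimetric inequality \cite{Borell} states that the $u$-neighbourhood of $\mathcal A$ has measure at least $\Phi(\Phi^{-1}(\Prob(\mathcal A))+u)$, where $\Phi$ is the normal distribution function. So the points outside $\mathcal A$ and within distance $1/n$ of it have measure at least $c/n$. By Chebyshev's inequality, discarding those with $\|g\|^2>Cn$ removes measure at most $c/(2n)$ if $C$ is large. The function $\phi(g):=\|S^{1/2}g\|-\|g\|$ is $2\sqrt n$-Lipschitz and nonpositive on $\mathcal A$. On the remaining points we thus have $0<\phi\le2/\sqrt n$, and $0<F=\phi\,(\phi+2\|g\|)\le C$. This proves (\ref{eq:depth}).

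Finally, consider $gg^\top/\|g\|^2$ in the space of symmetric matrices, whose dimension is at most $n^2$. It lies in the half-space $\{X:\langle B,X-T/n\rangle\ge0\}$ exactly when $g^\top Jg\ge0$, where $J:=B-\langle B,T/n\rangle I$ satisfies $\langle J,T\rangle=0$. By (\ref{eq:depth}) and \cite{HLO}, a block of $Cn^3V(T)$ samples has $T$ in its cone with probability at least $1/2$. Splitting the sample into independent blocks completes the proof. \qedp

\emph{Proof of Theorem \ref{thm:exact}.}
The vectors $g_k:=R_i^{-1/2}U_i^\top Y_k$, $k\in\mathcal I_i$, are standard Gaussian. We have $\Lambda_i\in\mathcal K_i$ if and only if $R_i^{-1/2}\Lambda_iR_i^{-1/2}$ lies in the cone of the $g_kg_k^\top$. Apply Theorem \ref{thm:margin} and Lemma \ref{lem:cone}. \qedp

Since $\mathcal Q^\dagger$ is correct, the risk is exactly zero outside an event whose probability decays exponentially in $\min_iL_i$. The risk bound in \cite{BT}, which holds for all distributions, decays like $\log^2L/L$. For isotropic data, $I\preceq\Lambda_i\preceq I/\beta$ gives
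\begin{equation}\label{eq:V}
V_i=V(\Lambda_i)\le\beta^{-n_i/2}.
\end{equation}

\subsection{Datasets of subexponential size}

The numbers $V_i$ can be exponentially large in the orders. Before that scale is reached, the margin takes a different value. Let
\[
\tau:=\sum_j\cos^2\theta_j,\qquad a_i:=\frac{\tau}{n_i},\qquad p_i:=\frac{1+a_i}{1-a_1a_2},\qquad \rho_0:=(p_1n_1+p_2n_2)^{-1/2}.
\]
Note that $a_1\le a_2\le1-\beta$ and $p_i=1+a_ip_{i'}$.

\begin{theorem}[Margin on isotropic data]\label{thm:typical}
Let $\delta,\varepsilon\in(0,1)$. There are $c,K>0$, depending only on $\delta$ and $\varepsilon$, with the following property. If the data are isotropic and $a_1\le1-\delta$, then $\rho_D\ge(1-\varepsilon)\rho_0$ with probability at least $1-4Le^{-cn_2}$. If also $L_i\ge Kn_i$ for both $i$, then $\rho_D\le(1+\varepsilon)\rho_0$ with probability at least $1-4e^{-n_2}$.
\end{theorem}

\emph{Proof of Theorem \ref{thm:typical}.}
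We have $1\le p_i\le2/\delta$. For $W_0:=W[p_1I,p_2I]$, equation (\ref{eq:M}) gives
\[
\|W_0\|_F^2=\rho_0^{-2},\qquad \xi_k^\top M_i\xi_k=1-p_{i'}(\xi_k^\top D_i\xi_k-a_i).
\]
By (F1) with $r=n_i$ and a union bound, $W_0/(1-\varepsilon)$ is feasible with the stated probability. This proves the first claim.

Let $\widehat W:=W[p_1B_1,p_2B_2]$. Summing the constraints gives $\langle W_D,\widehat W\rangle\ge\rho_0^{-2}$. On the event of (F3), $\|\widehat W-W_0\|_F\le CK^{-1/2}\sum_ip_i\sqrt{n_i}\le\varepsilon/\rho_0$ for large $K$. The Cauchy--Schwarz inequality then gives $\|W_D\|_F\ge1/((1+\varepsilon)\rho_0)$. \qedp

Here $\rho_0^2\ge\delta/(2(n_1+n_2))$, however small $\beta$ is. A small fraction of nearly indistinguishable modes therefore has little effect on the margin in this regime. As we show next, it can still destroy correctness.

\section{Correctness of the Data-driven Classifier}

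In this section the data are isotropic.

\subsection{A threshold for a given pair of systems}

The matrix $W_0$ above has $M_i=p_iI-p_{i'}D_i$. It is therefore correct exactly when
\[
\cos^2\theta_1<\gamma:=\frac{p_1}{p_2}=\frac{1+a_1}{1+a_2}.
\]
Note that $\gamma\le1$. The SVM has the same threshold.

\begin{theorem}[Threshold for correctness]\label{thm:pair}
For each $\delta\in(0,1)$ there are $K_0,c>0$ such that the following hold.
\begin{itemize}
\item[(i)] Fix an integer $K\ge K_0$ and let $L_i=Kn_i$. As $n_2\to\infty$, the probability that $W_D$ is correct tends to $1$, uniformly over the pairs with $\cos^2\theta_1\le\gamma-\delta$.
\item[(ii)] If $\cos^2\theta_r\ge\gamma+\delta$ for some $r\le n_2$, and $L_2\ge K_0n_2$, then $W_D$ is correct with probability at most $14Le^{-cr}$.
\end{itemize}
\end{theorem}

To prove (i), we show that every example is a support vector. This device is known from other high-dimensional models \cite{HMX,ASH}. Here we also need the values of the multipliers. Let $H_{kl}:=\ell_k\ell_l(\overline Y_k^\top\overline Y_l)^2$. For any $\mu\in\mathbb R^L$, with $X_i$ as in (\ref{eq:X}), we have $(H\mu)_k=\xi_k^\top M_i\xi_k$ for $k\in\mathcal I_i$.

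\begin{lemma}[Values of the multipliers]\label{lem:mult}
Fix $\delta>0$ and an integer $K\ge1$, and let $L_i=Kn_i$. Put $\nu_i:=(n_i-1)/L_i$, let $\tilde p_1,\tilde p_2$ solve $(1+\nu_i)\tilde p_i=1+a_i\tilde p_{i'}$, and set $\mu^0_k:=\tilde p_i/K$ for $k\in\mathcal I_i$. As $n_2\to\infty$, uniformly over the pairs with $\beta\ge\delta$, we have $\Prob(H\succeq\frac\delta2I)\to1$, and $\|H^{-1}\one-\mu^0\|_\infty\to0$ in probability.
\end{lemma}

\emph{Proof of Lemma \ref{lem:mult}.}
Constants may depend on $K$ and $\delta$. Consider one class, and write $n=n_i$ and $\psi_k:=\xi_k\xi_k^\top-I/n$. The corresponding diagonal block of $H$ is
\[
G_i=\tfrac1n\one\one^\top+(1-\tfrac1n)I+\Omega,
\]
where $\Omega_{kk}=0$ and $\Omega_{kl}=\langle\psi_k,\psi_l\rangle$ for $k\ne l$. Expand $\E\tr\Omega^4$. At most $2L_i^3$ nonzero terms have a repeated index, and each is at most $C/n^4$ by (F2) and H\"older's inequality. Each term with four distinct indices equals $\tr\mathcal C^4$, where $\mathcal C$ is the covariance operator of $\psi_k$. This operator is $2/(n(n+2))$ times the identity on traceless symmetric matrices, so $\tr\mathcal C^4\le16/n^6$. Thus $\E\tr\Omega^4\le C/n$, and $G_i\succeq I/2$ with probability tending to $1$. When this holds for both classes, every $\mu\in\mathbb R^L$ satisfies
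\[
\mu^\top H\mu=\|X_1\|_F^2+\|X_2\|_F^2-2\langle X_1,\Gamma X_2\Gamma^\top\rangle\ge\beta\big(\|X_1\|_F^2+\|X_2\|_F^2\big)\ge\tfrac\delta2\|\mu\|^2 .
\]

Next let $z:=H\mu^0-\one$ and $\omega_k^2:=\sum_{l\ne k}H_{kl}^2$. For distinct $k\in\mathcal I_i$ and $l\in\mathcal I_j$, condition on the vector of smaller dimension. Then (F2) gives $\E H_{kl}^4\le C/\max(n_i,n_j)^4$. Hence
\begin{equation}\label{eq:row}
\sum_{l\ne k}(\E H_{kl}^4)^{1/2}\le C/n_i ,
\end{equation}
and Minkowski's inequality gives $\E\omega_k^4\le C/n_i^2$.

We have $0<\tilde p_i\le3/\delta$, and the equations defining $\tilde p_i$ give
\[
\E[z_k\mid\xi_k]=\tilde p_{i'}(a_i-\xi_k^\top D_i\xi_k).
\]
By (F2), this has fourth moment at most $C/n_i^2$. The remainder of $z_k$ is the sum over $l\ne k$ of the terms $Z_l:=\mu_l^0(H_{kl}-\E[H_{kl}\mid\xi_k])$. Given $\xi_k$, they are independent and centered. So the fourth moment of the remainder is at most $3(\sum_l(\E Z_l^4)^{1/2})^2\le C/n_i^2$, by (\ref{eq:row}). Summing over $k$, we obtain
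\[
\E\max_k\,(z_k^4+\omega_k^4)\le C/n_2,\qquad \E\|z\|^2\le C .
\]
The vector $h:=H^{-1}\one-\mu^0$ satisfies $h=-H^{-1}z$ and $h=-z-(H-I)h$. Since $H$ has unit diagonal, on the event $H\succeq\frac\delta2I$ we get
\[
\|h\|_\infty\le\|z\|_\infty+\tfrac2\delta\,\|z\|\max_k\omega_k .
\]
The right side tends to $0$ in probability. \qedp

\emph{Proof of Theorem \ref{thm:pair}.}
Implied constants depend only on $\delta$.

(i) Since $\gamma\le1$, we have $\beta\ge\delta$, and Lemma \ref{lem:mult} applies. Also $\tilde p_i=p_i+O(1/K)$. If $K_0$ is large, then with probability tending to $1$ the vector $\mu:=H^{-1}\one$ is positive. It makes all constraints active, so it satisfies the KKT conditions. By (F3), again with probability tending to $1$,
\[
\|X_i-p_iI\|\le\|\tilde p_iB_i-p_iI\|+K\|\mu-\mu^0\|_\infty\|B_i\|\le O(K^{-1/2})+o(1)\le\delta/3 .
\]
Since $p_i/p_{i'}\ge\gamma$ and $p_{i'}\ge1$, equation (\ref{eq:M}) yields $M_i\succeq(p_i-p_{i'}\cos^2\theta_1-2\delta/3)I\succeq(\delta/3)I$.

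(ii) Here $\gamma\le1-\delta$, so $a_1\le1-\delta$ and $p_i\le2/\delta$. Let $\varepsilon>0$ be small in terms of $\delta$, and let $\Pi_i$ be the projection onto the first $r$ coordinates of $\mathbb R^{n_i}$. By Theorem \ref{thm:typical}, (F1) and (F3), outside an event of probability $14Le^{-cr}$ we have
\begin{gather*}
\rho_D\ge(1-\varepsilon)\rho_0,\qquad B_2\preceq(1+\varepsilon)I,\\
n_1\xi_k^\top D_1\xi_k\ge\tau-\varepsilon n_2\quad(k\in\mathcal I_1),\qquad |n_i\xi_k^\top\Pi_i\xi_k-r|\le\varepsilon r\quad(k\in\mathcal I_i).
\end{gather*}
Suppose that these hold and that $W_D$ is correct. Put $t_i:=\tr X_i/n_i$. By (\ref{eq:trace}),
\begin{equation}\label{eq:t1}
n_1t_1+n_2t_2\le n_1p_1+n_2p_2+O(\varepsilon n_1),
\end{equation}
so $t_1=O(1)$. Summing the constraints of the second class and using $M_2\succ0$, we get $n_2\le\langle B_2,M_2\rangle\le(1+\varepsilon)\tr M_2$. Moreover, $\tr M_2=n_2t_2-\langle D_1,X_1\rangle\le n_2t_2-t_1(\tau-\varepsilon n_2)$. Therefore
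\begin{equation}\label{eq:t2}
t_2\ge1+a_2t_1-O(\varepsilon).
\end{equation}
Substituting (\ref{eq:t2}) and $p_2=1+a_2p_1$ in (\ref{eq:t1}) gives $t_1\le p_1+O(\varepsilon)$. Using (\ref{eq:t2}) again,
\[
\gamma t_2-t_1\ge(p_1-t_1)/p_2-O(\varepsilon)\ge-O(\varepsilon).
\]
Since $t_2\ge1-O(\varepsilon)$, it follows that
\[
\langle\Pi_1,M_1\rangle\le\langle\Pi_1,X_1\rangle-\cos^2\theta_r\,\langle\Pi_2,X_2\rangle
\le r\big[(1+\varepsilon)t_1-(\gamma+\delta)(1-\varepsilon)t_2\big]\le r\,[O(\varepsilon)-\delta]<0 .
\]
This contradicts $M_1\succ0$. \qedp

\subsection{Sample complexity}

\begin{definition}[Sample complexity]
The sample complexity of a pair of systems is the least value of $L_1+L_2$ for which $W_D$ is correct with probability at least $0.9$. For $b\in(0,1)$, let $L^*(n,b)$ be its supremum over all pairs (with any $m$ and $N$) that have $n_1,n_2\le n$ and $\beta\ge b$.
\end{definition}

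\begin{theorem}[Sample complexity of correct classification]\label{thm:complexity}
Let $b_0:=(3-\sqrt5)/2$.
\begin{itemize}
\item[(i)] For fixed $b>b_0$ and $n\to\infty$, $\ L^*(n,b)=\Theta(n)$.
\item[(ii)] For fixed $b<b_0$ and $n\to\infty$, $\ L^*(n,b)=e^{\Theta(n)}$.
\item[(iii)] For fixed $n\ge2$ and $b\to0$, $\ L^*(n,b)=\Theta(b^{-(n-1)/4})$.
\end{itemize}
The lower bounds in (ii) and (iii) hold already for the systems of Example 1.
\end{theorem}

\emph{Proof of Theorem \ref{thm:complexity}.}
Put $s:=1-b$. Then $s+s^2<1$ if $b>b_0$, and $s+s^2>1$ if $b<b_0$. Correctness implies $X_i\succeq M_i\succ0$, and hence $L_i\ge n_i$. This gives the lower bound in (i).

\emph{Upper bound in (i).}
We have $\gamma-\cos^2\theta_1\ge1/(1+s)-s>0$. By Theorem \ref{thm:pair}(i), there is $n'=n'(b)$ such that $O(n)$ examples suffice when $n_2\ge n'$. If $n_1$ is bounded, a bounded number suffices by Theorem \ref{thm:exact} and (\ref{eq:V}). It remains to treat $n_2<n'$ and $n_1\to\infty$.

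The set of $n_2\times n_2$ matrices $T$ with $I\preceq T\preceq3I$ is compact in the open cone of positive definite matrices. It is therefore contained in the convex hull of finitely many positive definite matrices. By Lemma \ref{lem:cone}, we can choose $L_2$, depending only on $n'$, so that $\mathcal K_2$ contains this set with probability at least $0.95$.

Take $L_1=Kn_1$. For $k,l\in\mathcal I_1$ put
\[
G_{kl}:=(\xi_k^\top\xi_l)^2,\qquad \Delta_{kl}:=(\xi_k^\top D_1\xi_l)^2,\qquad d_k:=\xi_k^\top D_1\xi_k .
\]
Apply Lemma \ref{lem:mult} to two orthogonal subspaces of dimension $n_1$. It shows that $G\succeq I/2$ with probability tending to $1$, and that $\|G^{-1}\one-\one/(K+1)\|_\infty\to0$ in probability. Since $0\le\Delta_{kl}\le d_kd_l$, we have $\|\Delta\|\le\|d\|^2$. Since $D_1$ has rank less than $n'$, (F2) gives $\E\|d\|^2=O(1/n_1)$. Hence $\mu:=(G-\Delta)^{-1}(\one+d)$ is defined with probability tending to $1$, and
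\[
\|\mu-G^{-1}\one\|=\|(G-\Delta)^{-1}(d+\Delta G^{-1}\one)\|\to0\quad\text{in probability.}
\]
Fix $\varepsilon\in(0,1)$ with $1-\varepsilon>s+s^2(1+\varepsilon)$, and take $K$ large. By (F3), with probability tending to $1$, $\mu$ is positive and the matrix $X_1$ of (\ref{eq:X}) satisfies $\|X_1-I\|\le\varepsilon$.

On these events, $X_2:=I+\Gamma^\top X_1\Gamma$ belongs to $\mathcal K_2$. The matrix $W[X_1,X_2]$ has $M_2=I$ and $M_1=X_1-D_1-D_1X_1D_1$. Thus $\xi_k^\top M_1\xi_k=(G\mu-d-\Delta\mu)_k=1$ for $k\in\mathcal I_1$, and the KKT conditions hold. Finally, $M_1\succeq(1-\varepsilon-s-s^2(1+\varepsilon))I\succ0$, so $W_D$ is correct.

\emph{Proof of (ii).}
By Theorem \ref{thm:exact} and (\ref{eq:V}), $Cn^3b^{-n/2}$ examples suffice. For the lower bound take Example 1 with $\beta=b$, so that $\Gamma^\top\Gamma=sI$. If $W_D$ is correct, then $\Gamma^\top M_1\Gamma=\Gamma^\top X_1\Gamma-s^2X_2\succ0$, and hence
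\begin{equation}\label{eq:nec}
M_2\preceq(s^{-2}-1)\,\Gamma^\top X_1\Gamma .
\end{equation}
Since $s^{-1}-s<1$, we can fix $\varepsilon>0$ and $q$ such that
\[
\kappa:=(s^{-1}-s)(1+\varepsilon)\big(1+2/(qb)\big)<1 .
\]
Let $n_2:=\lfloor n/q\rfloor$. We may assume that $L_2\ge n_2$. Let $B$ be the sum of $\xi_k\xi_k^\top$ over the first $n_2$ indices of $\mathcal I_2$. By (F3), $\|B\|\le C$ with probability at least $1-2e^{-n_2}$. The matrix $\Gamma B\Gamma^\top$ has rank at most $n_2$ and trace $sn_2$, and it is independent of the first class. By (F1), outside a further event of probability $4L_1e^{-cn_2}$,
\[
n_1\,\xi_k^\top\Gamma B\Gamma^\top\xi_k\le(1+\varepsilon)sn_2\qquad\text{for all }k\in\mathcal I_1 .
\]
Theorem \ref{thm:margin} and (\ref{eq:trace}) give $\tr X_1\le\rho_*^{-2}\le n_1(1+2/(qb))$. If $W_D$ were correct, the constraints and (\ref{eq:nec}) would imply
\[
n_2\le\langle B,M_2\rangle\le(s^{-2}-1)\langle\Gamma B\Gamma^\top,X_1\rangle\le\kappa n_2 ,
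\]
which is false. So $W_D$ is correct with probability at most $6L_1e^{-cn_2}$, whatever $L_2$ is.

\emph{Proof of (iii).}
Constants now depend on $n$. For a fixed unit vector $v$ and a uniform unit vector $\xi$ in $\mathbb R^{n_i}$, the area of a spherical cap gives
\begin{equation}\label{eq:cap}
c\,t^{(n_i-1)/2}\le\Prob\big(1-(v^\top\xi)^2<t\big)\le C\,t^{(n_i-1)/2},\qquad 0<t\le1 .
\end{equation}

Suppose that the matrix $M_i$ of $W_D$ has a unit eigenvector $v$ with nonpositive eigenvalue. By Theorem \ref{thm:margin}, $\|M_i\|\le1/\rho_*$, so $\xi^\top M_i\xi\le(1-(v^\top\xi)^2)/\rho_*$. By (\ref{eq:cap}) and (\ref{eq:new}), a fresh example of class $i$ then violates its constraint with conditional probability at least $c\,b^{(n-1)/4}$.

We bound the unconditional probability of a violation by the leave-one-out argument \cite{Vapnik}. Add the fresh example to the data. By Carath\'eodory's theorem, the multipliers of the enlarged problem can be chosen so that at most $n^2$ of those of class $i$ are nonzero. Deleting an example with zero multiplier leaves the solution unchanged. By exchangeability, a violation has probability at most $n^2/(L_i+1)$. It follows that $\Prob(M_i\not\succ0)\le Cb^{-(n-1)/4}/L_i$, which proves the upper bound.

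For the lower bound take Example 1 with $n_1=n$, $n_2=1$ and $\beta=b<1/2$. If $W_D$ is correct, then (\ref{eq:nec}) and (\ref{eq:trace}) give
\[
1\le M_2\le(s^{-1}-s)\tr X_1\le4b\,\rho_D^{-2}.
\]
Let $\Pi$ project onto the span of the last $n-1$ columns of $U_1$, which is orthogonal to $\mathcal S_2$. Let $t:=\min_{k\in\mathcal I_1}\|\Pi\overline Y_k\|^2$. The matrix $(2/t)\Pi-\mathcal Q_2$ is feasible, so $\rho_D^{-2}\le4n/t^2$. Correctness thus forces $t\le4\sqrt{nb}$. By (\ref{eq:cap}) and a union bound, this has probability at most $CL_1b^{(n-1)/4}$. \qedp

The sharp margin is needed for (iii). With (\ref{eq:old}) in place of (\ref{eq:new}), the same argument would give only $O(b^{-(n-1)/2})$.

\section{Discussion}

\subsection{Noisy observations}

The margin bound extends to perturbed data. Suppose that each $\overline Y_k$ makes an angle at most $\varphi<\theta_1/2$ with its own subspace. For the first class, write $\overline Y_k=u\cos\alpha+e\sin\alpha$, with unit vectors $u\in\mathcal S_1$, $e\perp\mathcal S_1$ and $0\le\alpha\le\varphi$. The matrix $(I-\mathcal Q_1)U_2\Lambda_2^{1/2}$ has orthonormal columns, and $\|\Lambda_2^{1/2}\Gamma^\top\|=\cot\theta_1$. Hence $e^\top W_*e\ge-1$ and $|e^\top W_*u|\le\cot\theta_1$. Together with $u^\top W_*u=1$, this gives $\overline Y_k^\top W_*\overline Y_k\ge\cos2\alpha-\cot\theta_1\sin2\alpha$. The second class is symmetric, and so
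\[
\rho_D\ge\rho_*\,\frac{\sin(\theta_1-2\varphi)}{\sin\theta_1}.
\]
The bound vanishes only at $\varphi=\theta_1/2$, where the two perturbed classes meet.

\subsection{Scope and open questions}

The lower bounds concern the machine (\ref{eq:svm}), not every data-driven method. Without noise, $n_i$ generic trajectories span $\mathcal S_i$, and $\mathcal Q^\dagger$ can be computed from them. Theorem \ref{thm:complexity}(ii) thus shows that skipping this identification step can cost exponentially many examples.

Theorem \ref{thm:margin} holds for all data and Theorem \ref{thm:exact} for all nondegenerate centered Gaussian initial states, whereas Theorems \ref{thm:typical}--\ref{thm:complexity} assume isotropy. We have not settled the critical case $b=b_0$. Also, Theorem \ref{thm:complexity}(i) gives correctness at suitably chosen sample sizes of order $n$. We do not know whether it persists at all larger sizes below those covered by Theorem \ref{thm:exact}.

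\section{A Numerical Example}

Take Example 1 with $q=2$, and let $s=1/(1+\lambda^4)$. Then $\gamma=(1+s/2)/(1+s)$, and the threshold $s=\gamma$ lies at $s=(\sqrt{17}-1)/4$, that is, at $\lambda\approx0.728$. Table \ref{tab} evaluates our formulas on either side of it. The margins hardly change between the two rows, yet the number of examples needed for correctness passes from linear to exponential.

\begin{table}[h]
\centering
\begin{tabular}{cccccccl}
\toprule
$\lambda$ & $\beta$ & $s$ & $\gamma$ & bound (\ref{eq:old}) & $\rho_*$ & $\rho_0$ & examples needed\\
\midrule
0.75 & 0.240 & 0.760 & 0.784 & 0.10 & 0.33 & 0.40 & $\Theta(n_2)$\\
0.70 & 0.194 & 0.806 & 0.777 & 0.08 & 0.30 & 0.38 & $e^{\Theta(n_2)}$\\
\bottomrule
\end{tabular}
\caption{Margins are multiplied by $\sqrt{n_2}$. The last column follows from Theorems \ref{thm:exact} and \ref{thm:pair}, for datasets with $L_2\ge K_0n_2$.}
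\label{tab}
\end{table}

\section{Concluding Remarks}

The worst-case margin of the quadratic SVM is an explicit function of the principal angles, and it is realized by the pseudoinverse of the model-based classifier. On Gaussian data the SVM reaches this classifier after finitely many examples. On isotropic data, linearly many examples already give correctness when $\beta>(3-\sqrt5)/2$, while below this value exponentially many may be needed. It would be interesting to find the corresponding threshold for anisotropic data and for soft-margin machines.

\end{document}
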